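\documentclass{article}
\usepackage[centering,margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem*{assumption*}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}[1]{\mathrm{prox}_{#1}}
\newcommand{\xs}{x^{\star}}
\newcommand{\ls}{\lambda^{\star}}
\newcommand{\Ps}{P^{\star}}
\newcommand{\Pl}{\underline{P}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\xin}{x^{\mathrm{in}}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcT}{\mathcal{T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dom}{dom}

\title{\bf Oracle-Optimal Feedback Control of Lagrange Multipliers\\ for Strongly Convex Composite Optimization}
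\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a feedback controller acting on the Lagrange multipliers can solve a composite minimization problem with $m$ constraints. The non-smooth term is an arbitrary closed convex function, accessed through its proximal operator and its values. We assume that the smooth part of the Lagrangian is strongly convex with condition number $\kappa$ on a known convex body of multipliers containing an optimal one. We design a discrete-time controller that reaches relative accuracy $\eps$ with $O(\sqrt{\kappa}\log(1/\eps))$ first-order evaluations of the smooth data and $O((m+\sqrt{\kappa})\log(1/\eps))$ proximal evaluations. Thus the number of constraints and the conditioning contribute additively, whereas nested cutting-plane schemes pay their product. No rank, polyhedrality, or local stability condition is needed. For $\kappa\ge2$ and $\eps\le10^{-6}m^{-2}$, we prove that both counts are optimal up to absolute constants among deterministic methods in high dimension. The bounds count oracle calls only: the controller computes centers of gravity of log-concave measures, and we do not bound the cost of doing so.
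\end{abstract}

\section{Introduction}
Our subject is the constrained composite problem
\begin{equation}\label{eq:op}
\min_{x\in\R^n}\ f(x)+g(x)\qquad\text{s.t.}\quad h(x)=0,
\end{equation}
with $f\colon\R^n\to\R$ and $h\colon\R^n\to\R^m$ smooth, $m\ge1$, and $g$ closed, convex, and proper. The proximal operator of $g$ is available, but that of its restriction to the feasible set is not. Building on~\cite{CFPR}, Centorrino, Rossi, Bullo, and Russo~\cite{CRBR} regard the multiplier $\lambda$ as the input of the plant
\begin{equation}\label{eq:plant}
\dot x=-x+\prox{\gamma g}\bigl(x-\gamma(\nabla f(x)+Dh(x)^\top\lambda)\bigr)
\end{equation}
and close the loop with a proportional--integral (PI) controller. For full-rank affine $h$, strongly convex $f$, and suitable gains they prove global convergence. If the equilibrium is also locally exponentially stable, they bound the error by a function with a linear phase followed by an exponential one. They suggest that other gains or other controllers should do better, and leave open rank-deficient constraints, more general constraints, and discretization.

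No choice of PI gains gives an exponential rate that is uniform over this class of problems (Remark~\ref{rem:pi}). We therefore ask what the best controller can achieve. Since continuous time can be rescaled, the meaningful measure of speed is the number of evaluations of the operators in~\eqref{eq:plant}. There are two obstacles. Locating a multiplier in $\R^m$ takes about $m\log(1/\eps)$ cuts, and minimizing a Lagrangian with condition number $\kappa$ takes about $\sqrt\kappa\log(1/\eps)$ steps. A design that lets one loop settle before updating the other pays $m\sqrt\kappa$, up to logarithms. We show that the true price is the sum.

\textit{Literature review:}
Primal--dual dynamics are globally exponentially stable under rank conditions that involve all constraints and non-smooth terms jointly~\cite{QL,DKJ}, and this can fail otherwise~\cite{TQL}. For $g=0$ and affine $h$, an optimal linearly convergent method is given in~\cite{SCKR}. Guarantees that depend neither on $m$ nor on the conditioning of the constraints are sublinear~\cite{OX}. The count of $O(\sqrt\kappa\log(1/\eps))$ first-order evaluations is classical if linearized constrained subproblems are solved for free~\cite[Section~2.3]{Nes}. Zhang and Lan~\cite{ZL} solve these subproblems with $O(\eps^{-1/2})$ simple steps in total, and~\cite{LLK} uses Newton steps on a low-dimensional dual when the primal variable is unconstrained.

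The closest result is due to Xu~\cite{Xu}. For a composite cost with $m$ smooth convex constraints, he nests an accelerated method inside a cutting-plane method and obtains $O(m\sqrt\kappa\log^3(1/\eps))$ gradient and proximal evaluations. Nested schemes for saddle-point problems with a small block are studied in~\cite{Gla}, and Fomin and Gasnikov~\cite{FG} recently showed that their inner problems need not be solved accurately. We know of no earlier bound on the number of proximal evaluations that is additive in $m$ and $\sqrt\kappa$.

\textit{Contributions:}
We assume that $f+\lambda^\top h$ is smooth and strongly convex, with condition number $\kappa$, for all $\lambda$ in a known convex body containing an optimal multiplier. This covers affine constraints of any rank and, with sign-constrained multipliers, smooth convex inequalities. First, we construct a discrete-time closed loop that converges globally and exponentially for every $g$. It needs
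\[
O\bigl(\sqrt\kappa\log(1/\eps)\bigr)\ \text{first-order calls}\qquad\text{and}\qquad O\bigl((m+\sqrt\kappa)\log(1/\eps)\bigr)\ \text{proximal calls},
\]
with absolute constants (Theorem~\ref{thm:main}). In particular, up to $\sqrt\kappa$ constraints cost only a constant factor more than none. Without strong convexity, an analogous additive bound holds when $\dom g$ is bounded (Corollary~\ref{cor:convex}). Second, we prove matching lower bounds on both counts for deterministic methods in high dimension, when $\kappa\ge2$ and $\eps\le10^{-6}m^{-2}$ (Theorem~\ref{thm:lower}). They hold for affine constraints and allow arbitrary proximal parameters.

The controller uses more than the output $h(x)$. It measures function values and derivatives, chooses where the gradient is evaluated, and may hold or reset the state. As for the classical center-of-gravity method, its internal computations are not counted.

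The main idea is to localize the multiplier together with the optimal gradient. The controller keeps a log-concave measure on this $(n+m)$-dimensional pair and applies the mean multiplier. Each proximal call then either advances the plant or removes a fixed fraction of the mass. The $n$ gradient coordinates carry a Gaussian prior and cost only $O(\sqrt\kappa)$, because all cuts are generated along a short path of the plant. We borrow the centroid inequality~\cite{Gru}, the gap reduction of level methods~\cite{LNN,Lan}, the three-point form of acceleration~\cite{Nes,AT}, Gaussian priors from margin bounds in learning~\cite{LS}, and chaining for small-ball probabilities~\cite{Tal}.

\section{Mathematical Preliminaries}
We write $\norm{\cdot}$ for the Euclidean norm and $\log$ for the natural logarithm. A \emph{convex body} is a compact convex set with nonempty interior. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. The point $\prox{\gamma g}(y)$ is the minimizer of $g+\frac1{2\gamma}\norm{\cdot-y}^2$. The two lemmas below are variants of known facts, and we prove them in Appendix~\ref{app}.

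\paragraph{Log-Concave Measures.}
Let $\mu$ be a probability measure with a log-concave density. By Pr\'ekopa's theorem~\cite{Pre}, $\mu((1-\tau)C+\tau C')\ge\mu(C)^{1-\tau}\mu(C')^\tau$ for convex sets $C,C'$ and $\tau\in(0,1)$. This gives the following form of Gr\"unbaum's inequality.

\begin{lem}[Centroid inequality]\label{lem:centroid}
If $X$ is a finite, concave, $\mu$-integrable function, then $\mu(X\ge\E_\mu X)\ge1/\e$.
\end{lem}

\paragraph{Gaussian Slabs.}
Let $\zeta\sim\mathcal N(0,\sigma^2I_n)$. A \emph{slab} is an event $\{|\ip\zeta y|\le b\}$ with $b>0$. The \emph{cost} of an event is minus the logarithm of its probability. By \v{S}id\'ak's inequality~\cite{Sid}, the cost of a finite intersection of slabs is at most the sum of their costs. The same follows for countable intersections by taking limits.

\begin{lem}[Confinement along a path]\label{lem:slabs}
\begin{enumerate}[label=\textup{(\roman*)}]
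\item The slab $\{|\ip\zeta y|\le b\}$ has cost at most $\log(1+2\sigma^2\norm y^2/b^2)$.
\item Consider a polygonal path of length $\mathcal L$ starting at $x_0$, and let $\delta>0$. There are countably many slabs, of total cost at most $135\sigma\mathcal L/\delta$, on whose intersection $|\ip\zeta{x-x_0}|\le\delta$ for every point $x$ of the path.
\end{enumerate}
\end{lem}

\section{A Center-of-Gravity Controller for the Multipliers}\label{sec:controller}
Let $f_\lambda:=f+\lambda^\top h$, and let $f_\bullet(x)$ denote the affine function $\lambda\mapsto f_\lambda(x)$.

\begin{assumption*}
The maps $f,h$ are continuously differentiable, $g\colon\R^n\to\R\cup\{+\infty\}$ is closed, convex, and proper, and a convex body $\Lambda\subset\R^m$ is known such that:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} $f_\lambda$ is convex and $L$-smooth for every $\lambda\in\Lambda$;
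\item\label{A2} there is a pair $(\xs,\ls)$ with $\ls\in\Lambda$, $h(\xs)=0$, and $0\in\nabla f_{\ls}(\xs)+\partial g(\xs)$;
\item\label{A3} $f_\lambda$ is $\rho$-strongly convex for every $\lambda\in\Lambda$. We set $\kappa:=L/\rho$.
\end{enumerate}
\end{assumption*}

The constants $L$ and $\rho$ are known. A \emph{first-order call} at $x$ returns $f(x)$, $\nabla f(x)$, $h(x)$, and $Dh(x)$. A \emph{proximal call} at $(y,\gamma)$ returns $z=\prox{\gamma g}(y)$ and $g(z)$. Define the exact penalty function and the dual function
\[
P(x):=g(x)+\max_{\lambda\in\Lambda}f_\lambda(x),\qquad d(\lambda):=\inf_x\,\bigl(g(x)+f_\lambda(x)\bigr).
\]
We have $P\ge g+f_{\ls}$ with equality at $\xs$. Hence $\xs$ minimizes $P$, with value $\Ps=f(\xs)+g(\xs)$, and~\ref{A3} gives
\begin{equation}\label{eq:growth}
\tfrac\rho2\norm{x-\xs}^2\le P(x)-\Ps .
\end{equation}
The \emph{initial data} are a point $\xin$ and numbers $\Pl_0$ and $G_0>0$ with
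\begin{equation}\label{eq:data}
\Pl_0\le\inf_\Lambda d,\qquad P(\xin)\le\Pl_0+G_0 .
\end{equation}
Accuracy is measured relative to $G_0$. Under~\ref{A3}, such data can be computed with one call of each kind. Indeed, a proximal call yields a point $\xin$ and a subgradient $s\in\partial g(\xin)$, and then $d(\lambda)\ge g(\xin)+f_\lambda(\xin)-\norm{\nabla f_\lambda(\xin)+s}^2/(2\rho)$.

\begin{rem}[Admissible constraints]
For $h(x)=Ax-b$, Assumptions~\ref{A1} and~\ref{A3} concern $f$ alone, and $A$ is arbitrary. Nonlinear equalities are covered only when $f_\lambda$ stays convex on $\Lambda$. We use~\ref{A2} only through the fact that $\xs$ minimizes $P$. This remains true if some constraints are inequalities $h_i\le0$, provided that $\lambda_i\ge0$ on $\Lambda$ for those $i$ and that $\Lambda$ contains a KKT multiplier.
\end{rem}

\begin{rem}[PI control has no uniform exponential rate]\label{rem:pi}
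Take $n=m=1$, $f(x)=x^2/2$, $g(x)=|x|$, and $h(x)=x-b$ with $b\in(0,1]$. The data $\Lambda=[-2,2]$, $\xin=0$, $\Pl_0=-3$, $G_0=5$ are valid for every such $b$. Apply $\dot\lambda=k_{\rm p}\dot x+k_{\rm i}(x-b)$ to~\eqref{eq:plant}, starting from $(0,0)$. Then $x(t)=0$ and $\lambda(t)=-k_{\rm i}bt$ until $t=1/(k_{\rm i}b)$, while $\xs=b$. So for any fixed gains, the worst-case time needed to reach $\frac12|x-\xs|^2\le\eps G_0$ is $\Omega(\eps^{-1/2})$.
\end{rem}

\subsection{One Epoch}
The closed loop runs in epochs. An epoch receives a point $w_0$, numbers $\Pl$, $G>0$, $r>0$, $\theta\in(0,1]$, and a convex body $S\subseteq\Lambda$, such that
\begin{equation}\label{eq:input}
P(w_0)\le\Pl+G,\qquad L\norm{w_0-\xs}^2\le r^2G .
\end{equation}
Subtract $\Pl$ from $f$, divide $f,g,h$ by $G$, and measure $x$ in units of $\sqrt{G/L}$. \emph{Within an epoch we may thus assume $\Pl=0$ and $G=L=1$.} Set
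\[
K:=\max\{1/\theta,\ \theta r^2\},\qquad B:=60m+4000K,\qquad\sigma^2:=2/B,\qquad\gamma:=1/(2\theta).
\]

\paragraph{Model of the Smooth Part.}
Let $\ell_\lambda(v;y):=f_\lambda(y)+\ip{\nabla f_\lambda(y)}{v-y}$, which is affine in $\lambda$. We work with pairs $(v,a)$, where $v\in\R^n$ and $a$ is an affine function on $\R^m$. Let $\mcM(w,y)$ be the closed convex hull of the pairs
\[
\bigl(w,f_\bullet(w)\bigr)\qquad\text{and}\qquad\bigl(v,\ \ell_\bullet(v;y)+\tfrac12\norm{v-y}^2\bigr),\quad v\in\R^n .
\]
This set is known after first-order calls at $w$ and $y$. By~\ref{A1},
\begin{equation}\label{eq:major}
a(\lambda)\ge f_\lambda(v)\qquad\text{for all }(v,a)\in\mcM(w,y)\text{ and }\lambda\in\Lambda .
\end{equation}

\paragraph{Model of the Non-Smooth Part.}
The controller stores a list of triples $(x_i,z_i,g_i)$ with $g_i\ge g(z_i)$. Initially the list contains only $x_0=z_0=w_0$ and $g_0:=1-\max_{\lambda\in\Lambda}f_\lambda(w_0)$, which is admissible by~\eqref{eq:input}. The list defines the concave function
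\[
H(p):=\min_i\bigl\{g_i+\tfrac\theta2\norm{z_i-x_i}^2+\ip p{z_i}\bigr\},\qquad p\in\R^n .
\]

\paragraph{The Measure.}
Let $\pi$ be the law of $(p,\lambda)$, where $\lambda$ is uniform on $S$ and, given $\lambda$, $p\sim\mathcal N(\nabla f_\lambda(w_0),\sigma^2I_n)$. For a pair $(v,a)$ define
\[
u(p,\lambda):=a(\lambda)-\ip pv+H(p),\qquad\Phi(v,a):=\frac1B\log\E_\pi\e^{Bu},\qquad d\mu_{v,a}:=\e^{B(u-\Phi(v,a))}\,d\pi .
\]
Since $\nabla f_\lambda(w_0)$ is affine in $\lambda$ and $u$ is concave, the probability measure $\mu_{v,a}$ has a log-concave density. The potential $\Phi$ is finite, smooth, and convex. It always refers to the current list, and enlarging the list cannot increase it. It attains its minimum on each set $\mcM(w,y)$, by Lemma~\ref{lem:attain} in the appendix.

\paragraph{The Control Law.}
Start with plant state $x=w_0$, auxiliary point $w=w_0$, and counter $E=0$.
\begin{enumerate}[label=\textbf{\arabic*.},ref=\arabic*]
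\item\label{s1} Make a first-order call at $w$ and set $\varphi:=\Phi(w,f_\bullet(w))$. If $\varphi\le1/2$, stop with \emph{outcome~(b)}. Otherwise set $\tilde x:=(1-\theta)w+\theta x$ and make a first-order call at $\tilde x$.
\item\label{s2} Let $(v,a)$ minimize $\Phi$ on $\mcM(w,\tilde x)$. If $\Phi(v,a)\le\varphi-\theta/10$, set $w\leftarrow v$ and go to Step~\ref{s1}. This is a \emph{descent step}.
\item Let $(\bar p,\bl)$ be the mean of $\mu_{v,a}$. Apply the input $\bl\in S$, that is, compute
\[
z:=\prox{\gamma g}\bigl(x-\gamma(\nabla f(\tilde x)+Dh(\tilde x)^\top\bl)\bigr),\qquad V:=\ell_{\bl}(z;\tilde x)+g(z)+\theta\norm{z-x}^2 .
\]
\item If $V<1/5$, append $(x,z,g(z))$ to the list and go to Step~\ref{s2}. This is a \emph{cut}.
\item Otherwise set $E\leftarrow E+\frac1{20\theta}+\frac14\norm{z-x}^2$, then $x\leftarrow x+\frac12(-x+z)$ and $w\leftarrow v$. This is a \emph{plant step}. If $E>r^2$, stop with \emph{outcome~(a)}. If not, go to Step~\ref{s1}.
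\end{enumerate}
A plant step is a forward Euler step of~\eqref{eq:plant} with the gradient evaluated at $\tilde x$. For $\theta=1$ we have $\tilde x=x$.

\subsection{The Supervisor}
A \emph{certificate} is a pair $(v,a)$ with $a(\lambda)\ge g(v)+f_\lambda(v)$ for all $\lambda\in\Lambda$. Certificates form a convex set, and each satisfies $P(v)\le\max_\Lambda a$ and $a\ge d$ on $\Lambda$. With outcome~(b), the epoch returns the family
\begin{equation}\label{eq:cert}
\mcE':=\Bigl\{\Bigl(v,\ a+\sum_i\alpha_ig_i\Bigr)\ \Big|\ \alpha_i\ge0,\ \sum_i\alpha_i=1,\ v=\sum_i\alpha_iz_i,\ (v,a)\in\mcM(w,w_0)\Bigr\},
\end{equation}
where $w$ is the final auxiliary point. These are certificates by~\eqref{eq:major} and the convexity of $g$.

The supervisor works in the original units. It keeps an estimate $\hat w$, numbers $\Pl$ and $G$, and a family $\mcE$ of certificates. Initially these are $\xin$, $\Pl_0$, $G_0$, and $\{(\xin,\Pl_0+G_0)\}$. Let $U(\lambda):=\inf_{(v,a)\in\mcE}a(\lambda)$, a concave upper semicontinuous function. The supervisor repeats the following.
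\begin{itemize}
\item If $\max_\Lambda U<\Pl+0.95G$, choose a convex combination $(v,a)$ of members of $\mcE$ with $\max_\Lambda a\le\Pl+0.95G$. Set $\hat w\leftarrow v$ and $G\leftarrow0.95G$.
\item Otherwise, run an epoch with $w_0=\hat w$ and $S=\{\lambda\in\Lambda\mid U(\lambda)\ge\Pl\}$. After outcome~(a), set $\Pl\leftarrow\Pl+0.1G$ and $G\leftarrow0.9G$. After outcome~(b), add $\mcE'$ to $\mcE$.
\end{itemize}
The combination in the first case exists: finitely many of the open sets $\{a<\Pl+0.95G\}$ cover $\Lambda$, and the minimax theorem applies to the corresponding affine functions.

\section{Convergence of the Closed Loop}
Lemmas~\ref{lem:cut}--\ref{lem:volume} concern a single epoch in normalized units, under~\ref{A1}, \ref{A2}, and~\eqref{eq:input}. We first show that a proximal call that does not move the plant lowers the potential.

\begin{lem}[Progress of a cut]\label{lem:cut}
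A cut decreases $\Phi(v,a)$ by at least $1/(4B)$.
\end{lem}
\begin{proof}
Let $\mu=\mu_{v,a}$, $H$, and $\Phi$ refer to the list before the cut. Neither test in Steps~\ref{s1}--\ref{s2} succeeded, so
\begin{equation}\label{eq:high}
\Phi(v,a)>\varphi-\theta/10>2/5 .
\end{equation}
Put $b(y):=a(\bl)+\ip{\bar p}{y-v}$ and $\ell(y):=\ell_{\bl}(y;\tilde x)$. The derivative of $\Phi$ at $(v,a)$ in the direction $(v'-v,a'-a)$ is
\[
\E_\mu\bigl[(a'-a)(\lambda)-\ip p{v'-v}\bigr]=a'(\bl)-b(v').
\]
It is nonnegative for $(v',a')\in\mcM(w,\tilde x)$. Hence
\begin{equation}\label{eq:bupper}
b(y)\le\ell(y)+\tfrac12\norm{y-\tilde x}^2\qquad\text{for all }y\in\R^n .
\end{equation}
The list has only grown since $\varphi$ was computed, and $\Phi$ is convex. Therefore
\[
\varphi\ge\Phi(w,f_\bullet(w))\ge\Phi(v,a)+f_{\bl}(w)-b(w).
\]
With~\eqref{eq:high} and $f_{\bl}\ge\ell$, this gives $b(w)\ge\ell(w)-\theta/10$. Now apply~\eqref{eq:bupper} at $y=(1-\theta)w+\theta z=\tilde x+\theta(z-x)$. Since $b-\ell$ is affine, we obtain
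\[
b(z)\le\ell(z)+\tfrac\theta2\norm{z-x}^2+\tfrac1{10}.
\]
The cut replaces $H$ by $\min\{H,J\}$, where $J(p):=g(z)+\frac\theta2\norm{z-x}^2+\ip pz$. By the last inequality,
\[
\E_\mu\bigl[a(\lambda)-\ip pv+J(p)\bigr]=b(z)+g(z)+\tfrac\theta2\norm{z-x}^2\le V+\tfrac1{10}<\tfrac3{10}.
\]
On the other hand, $B(\E_\mu u-\Phi(v,a))$ is the relative entropy of $\mu$ with respect to $\pi$, so $\E_\mu u\ge\Phi(v,a)>2/5$. Subtracting, $\E_\mu[H-J]>1/10$. The function $H-J$ is concave, so Lemma~\ref{lem:centroid} gives $\mu(H-J\ge1/10)\ge1/\e$. The cut thus multiplies $\e^{B\Phi(v,a)}$ by
\[
\E_\mu\,\e^{-B\max\{H-J,\,0\}}\le1-(1-\e^{-B/10})/\e\le\e^{-1/4}.\qedhere
\]
\end{proof}

\begin{lem}[Duration of an epoch and motion of the plant]\label{lem:count}
An epoch stops after at most $3B$ cuts, $55K$ first-order calls, and $4B$ proximal calls. With outcome~(a), $\Ps>1/10$. With outcome~(b), the polygonal path through the successive plant states has length at most $\sqrt5\,K^{3/2}$.
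\end{lem}
\begin{proof}
Consider the numbers $\varphi$ and $\Phi(v,a)$ in the order in which Steps~\ref{s1} and~\ref{s2} compute them. The first is at most $1$, by the choice of $g_0$. The sequence is nonincreasing, because $(w,f_\bullet(w))\in\mcM(w,\tilde x)$ and because $\Phi(v,f_\bullet(v))\le\Phi(v,a)$ by~\eqref{eq:major}.

By Lemma~\ref{lem:cut} and~\eqref{eq:high}, there are at most $2.4B+1\le3B$ cuts. A descent step occurs only when $\varphi>1/2$ and lowers $\varphi$ by at least $\theta/10$, so there are at most $5/\theta+1\le6K$ of them. At most $20\theta r^2\le20K$ plant steps leave $E\le r^2$, and at most one does not. Thus Step~\ref{s1} is executed at most $26K+1$ times, and there are at most $3B+20K+1$ proximal calls. Since $K\ge1$, the counts follow.

The point $z$ minimizes the $2\theta$-strongly convex function $\ell_{\bl}(\cdot\,;\tilde x)+g+\theta\norm{\cdot-x}^2$, with value $V$. Moreover $\ell_{\bl}(\xs;\tilde x)+g(\xs)\le\Ps$. Hence
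\[
V+\theta\norm{\xs-z}^2\le\Ps+\theta\norm{\xs-x}^2 .
\]
Suppose that $\Ps\le1/10$. At a plant step $V\ge1/5$, and the parallelogram identity gives
\[
\bigl\|\xs-\tfrac12(x+z)\bigr\|^2\le\norm{\xs-x}^2-\tfrac1{20\theta}-\tfrac14\norm{z-x}^2 .
\]
Summing over plant steps yields $E\le\norm{\xs-w_0}^2\le r^2$, so outcome~(a) cannot occur.

Finally, a plant step of length $s$ adds $\frac1{20\theta}+s^2\ge s/\sqrt{5\theta}$ to $E$. With outcome~(b), the total length is therefore at most $r^2\sqrt{5\theta}\le K\sqrt{5/\theta}\le\sqrt5\,K^{3/2}$.
\end{proof}

A small potential could in principle come from mass lost in the $n$ gradient coordinates, which would say nothing about $\lambda$. The next lemma excludes this, and is where the dimension $n$ disappears.

\begin{lem}[Localization of the multiplier]\label{lem:volume}
With outcome~(b), the function $U'(\lambda):=\inf_{(v,a)\in\mcE'}a(\lambda)$ satisfies
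\[
\vol\{\lambda\in S\mid U'(\lambda)\ge9/10\}\le\e^{-B/10}\vol S .
\]
\end{lem}
\begin{proof}
Fix $\lambda\in S$ with $U'(\lambda)\ge9/10$. Write $p_\lambda:=\nabla f_\lambda(w_0)$ and $H_0(p):=\min_i\{g_i+\ip p{z_i}\}$.

\emph{(i) A good gradient near the mean of the prior.}
The function $\hat f(v):=\inf\{a(\lambda)\mid(v,a)\in\mcM(w,w_0)\}$ is convex and satisfies
\[
f_\lambda\le\hat f\le\ell_\lambda(\cdot\,;w_0)+\tfrac12\norm{\cdot-w_0}^2,\qquad\hat f(w)\le f_\lambda(w).
\]
In particular it is finite. By~\eqref{eq:cert}, $U'(\lambda)$ is the minimum of $\hat f(\sum_i\alpha_iz_i)+\sum_i\alpha_ig_i$ over the simplex. At a minimizer $\alpha$, there is $q\in\partial\hat f(\sum_i\alpha_iz_i)$ with $\sum_i\alpha_i(g_i+\ip q{z_i})=H_0(q)$. The subgradient inequality then gives
\[
\tfrac9{10}\le U'(\lambda)\le H_0(q)+\hat f(y)-\ip qy\qquad\text{for all }y\in\R^n .
\]
For $y=w_0+q-p_\lambda$, the bound $H_0(q)\le g_0+\ip q{w_0}$ shows that the right side is at most $g_0+f_\lambda(w_0)-\frac12\norm{q-p_\lambda}^2\le1-\frac12\norm{q-p_\lambda}^2$. This choice and the choice $y=w$ yield
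\begin{equation}\label{eq:q}
\norm{q-p_\lambda}^2\le\tfrac15,\qquad f_\lambda(w)-\ip qw+H_0(q)\ge\tfrac9{10}.
\end{equation}

\emph{(ii) Perturbations that respect all cuts.}
Let $\zeta\sim\mathcal N(0,\sigma^2I_n)$. Apply Lemma~\ref{lem:slabs}(ii) to the path of the plant, with $\delta=1/10$. By Lemma~\ref{lem:count} and $B\ge4000K$, the resulting slabs have total cost at most $1350K\sqrt{10K/B}\le68K$. For each cut $i$, add the slab
\[
|\ip\zeta{z_i-x_i}|\le\tfrac1{10}+\tfrac\theta2\norm{z_i-x_i}^2 .
\]
The right side is at least $\sqrt{\theta/5}\,\norm{z_i-x_i}$, so by Lemma~\ref{lem:slabs}(i) this slab costs at most $10\sigma^2/\theta\le20K/B$. There are at most $3B$ cuts. The intersection $Z$ of all the slabs is therefore a symmetric event with
\[
\Prob(Z)\ge\e^{-128K}\ge\e^{-B/20}.
\]
Every $x_i$ lies on the path, which starts at $w_0$. Writing $z_i=w_0+(x_i-w_0)+(z_i-x_i)$, we get
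\begin{equation}\label{eq:Z}
H(q+\zeta)\ge H_0(q)+\ip\zeta{w_0}-\tfrac15\qquad\text{on }Z .
\end{equation}

\emph{(iii) The mass carried by $\lambda$.}
Change the mean of the Gaussian from $p_\lambda$ to $q$ and restrict to $Z$. With $\xi:=B(w_0-w)-(q-p_\lambda)/\sigma^2$, inequalities~\eqref{eq:q} and~\eqref{eq:Z} give
\[
\E_{p\sim\mathcal N(p_\lambda,\sigma^2I_n)}\,\e^{B(f_\lambda(w)-\ip pw+H(p))}\ \ge\ \exp\Bigl(\frac{7B}{10}-\frac{\norm{q-p_\lambda}^2}{2\sigma^2}\Bigr)\,\E\bigl[\mathbf 1_Z\,\e^{\ip\zeta\xi}\bigr].
\]
By symmetry, the last expectation equals $\E[\mathbf 1_Z\cosh\ip\zeta\xi]\ge\Prob(Z)$. Also $\norm{q-p_\lambda}^2/(2\sigma^2)\le B/20$. So the left side is at least $\e^{6B/10}$. Its average over all $\lambda\in S$ is $\e^{B\varphi}\le\e^{B/2}$, and Markov's inequality completes the proof.
\end{proof}

\begin{thm}[Global exponential convergence at an additive rate]\label{thm:main}
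Assume~\ref{A1}--\ref{A3} and~\eqref{eq:data}. Fix $\theta\in(0,1]$ and run every epoch with $r^2=2\kappa$, so that $K=\max\{1/\theta,2\theta\kappa\}$. For every $\eps\in(0,1)$, after at most $21\log(2/\eps)$ epochs the estimate satisfies, from then on,
\[
\tfrac\rho2\norm{\hat w-\xs}^2\le P(\hat w)-\Ps\le\eps G_0 .
\]
Each epoch makes at most $55K$ first-order calls and $240m+16000K$ proximal calls, all with parameter $1/(2\theta L)$. In particular, for $\theta=1/\sqrt{2\kappa}$ the totals are
\[
O\bigl(\sqrt\kappa\log(2/\eps)\bigr)\ \text{first-order calls}\qquad\text{and}\qquad O\bigl((m+\sqrt\kappa)\log(2/\eps)\bigr)\ \text{proximal calls},
\]
with absolute constants.
\end{thm}
\begin{proof}
The supervisor maintains
\begin{equation}\label{eq:inv}
\Pl\le\Ps\le P(\hat w)\le\Pl+G\le\Pl_0+G_0 .
\end{equation}
This holds initially by~\eqref{eq:data}. It is preserved by the defining property of certificates and, after outcome~(a), by Lemma~\ref{lem:count}. Together with~\eqref{eq:growth}, it implies~\eqref{eq:input} with $r^2=2\kappa$.

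When an epoch starts, some $\lambda_0\in\Lambda$ has $U(\lambda_0)\ge\Pl+0.95G$. On all of $\Lambda$ we have $U\ge d\ge\Pl_0\ge\Pl+G-G_0$. By concavity, $S$ contains $(1-s)\lambda_0+s\Lambda$ for $s=0.95G/G_0$. So $S$ is a convex body, and
\begin{equation}\label{eq:vol}
\vol S\ge(0.95G/G_0)^m\vol\Lambda .
\end{equation}
The successive sets $S$ are nested, since $U$ never increases and $\Pl$ never decreases.

Consider the epochs that start with $G>\eps G_0$. Call one \emph{stalled} if the next epoch starts with the same $G$. Each of the others is followed by a reduction of $G$ by at least $5\%$, so there are at most $20\log(1/\eps)+1$ of them.

A stalled epoch has outcome~(b). Let $U_+$ and $S_+$ be the data of the next epoch, and take $\lambda_0\in\Lambda$ with $U_+(\lambda_0)\ge\Pl+0.95G$. On the set $0.95\lambda_0+0.05S_+\subseteq S$, concavity gives $U'\ge U_+\ge\Pl+0.9G$. Lemma~\ref{lem:volume} and $B\ge60m$ imply
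\[
\vol S_+\le20^m\e^{-B/10}\vol S\le\e^{-B/20}\vol S .
\]
Comparing with~\eqref{eq:vol}, we find
\begin{equation}\label{eq:stalled}
\sum_{\text{stalled epochs}}B\le20m\log(2/\eps).
\end{equation}
Hence there are at most $\frac13\log(2/\eps)$ stalled epochs, and at most $21\log(2/\eps)$ epochs in all before $G\le\eps G_0$. The claims now follow from~\eqref{eq:growth}, \eqref{eq:inv}, and Lemma~\ref{lem:count}.
\end{proof}

The controller does not use $\eps$. With $\theta=1/\sqrt{2\kappa}$, the error after $k$ calls is therefore at most $2G_0\exp(-ck/(m+\sqrt\kappa))$ for an absolute constant $c>0$. With $\theta=1$, the plant steps are unmodified Euler steps of~\eqref{eq:plant}, and the same bound holds with $m+\kappa$ in place of $m+\sqrt\kappa$.

\begin{cor}[Convergence without strong convexity]\label{cor:convex}
Assume~\ref{A1}, \ref{A2}, and~\eqref{eq:data}, and let $D>0$ be a known bound on the diameter of $\dom g$. Run each epoch with $r^2=LD^2/G$ and $\theta=\min\{1,1/r\}$. For $\eta\in(0,G_0)$, the estimate satisfies $P(\hat w)-\Ps\le\eta$ after
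\[
O\bigl(\sqrt{LD^2/\eta}+m\log(2G_0/\eta)\bigr)
\]
calls in total.
\end{cor}
\begin{proof}
Both $\hat w$ and $\xs$ lie in $\dom g$, so~\eqref{eq:input} holds. The proofs of~\eqref{eq:inv} and~\eqref{eq:stalled} then apply with $\eps=\eta/G_0$. An epoch makes at most $5B$ calls, so~\eqref{eq:stalled} accounts for the stalled epochs. Along the other epochs, $G$ decreases geometrically and exceeds $\eta$, while $B=O(m+\sqrt{LD^2/G})$. Summing gives the claim.
\end{proof}

\section{Optimality of the Rate}
We now allow any deterministic method. It knows $n,m,\rho,L,\Lambda,h$, and the initial data, and chooses its query points and proximal parameters adaptively. We say that it is \emph{$\eps$-accurate} if its output satisfies $\frac\rho2\norm{\hat x-\xs}^2\le\eps G_0$ on every instance satisfying~\ref{A1}--\ref{A3} and~\eqref{eq:data}. This is weaker than the guarantee of Theorem~\ref{thm:main}.

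\begin{thm}[Matching lower bounds]\label{thm:lower}
Let $\kappa\ge2$ and $0<\eps\le10^{-6}m^{-2}$. Consider a deterministic $\eps$-accurate method that makes at most $M$ calls, in a dimension $n$ that is sufficiently large in terms of $M,m,\kappa,\eps$. There are instances with affine constraints on which, respectively:
\begin{enumerate}[label=\textup{(\roman*)}]
\item it makes at least $\frac16\sqrt{\kappa-1}\,\log\frac1{8\eps}-1$ calls of each of the two kinds;
\item it makes at least $\frac m{10}\log\frac1\eps$ proximal calls.
\end{enumerate}
In this range, both counts in Theorem~\ref{thm:main} with $\theta=1/\sqrt{2\kappa}$ are therefore optimal up to absolute constants.
\end{thm}

In both constructions $x=(s,v)\in\R^m\times\R^{n-m}$, $h(x)=s$, and $\xin=0$. The instance depends on orthonormal vectors $e_1,\dots,e_N\in\R^{n-m}$, which an adversary fixes one at a time. Each is chosen orthogonal to the $v$-components of all queries made so far, including the current one. Those still free at the end are also chosen orthogonal to the $v$-component of the output. This is possible when $n>m+N+M$.

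Part~(i) uses the standard quadratic chain~\cite{Nes}, split between two oracles as in~\cite{WS}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}\textup{(i)}]
Let $\alpha=(L-\rho)/2$, and let $q\in(0,1)$ solve $\alpha(1-q)^2=\rho q$. Let $N$ be even and large, put $t_j=\ip v{e_j}$, and define
\[
f=\frac\rho2\norm x^2-\frac{\rho q}{1-q}\,t_1+\frac\alpha2\sum_{j\text{ odd}}(t_j-t_{j+1})^2,\qquad
g=\frac\alpha2\sum_{j\text{ even},\,j<N}(t_j-t_{j+1})^2+\frac\alpha2(1-q)\,t_N^2 .
\]
Then $\rho I\preceq\nabla^2f\preceq LI$. Differentiation shows that $\xs=(0,\sum_jq^je_j)$, $\ls=0$, and $\Ps=-\rho q^2/(2(1-q))$. Also $d(\lambda)=\Ps-\norm\lambda^2/(2\rho)$ and $P(0)=0$. If $\Lambda$ is a small ball centered at $0$, then $G_0=-\Pl_0=\rho q^2/(1-q)$ satisfies~\eqref{eq:data}.

Suppose that $e_1,\dots,e_k$ have been fixed, starting with $k=1$. The answer to a first-order call involves no further vector if $k$ is even, and only $e_{k+1}$ if $k$ is odd. The same holds for a proximal call with the parities exchanged, because $\prox{\gamma g}$ acts separately on the pairs $(t_j,t_{j+1})$ with $j$ even. So if one kind of call is made only $M'$ times, then $k\le2M'+2$ at the end. For large $N$,
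\[
\eps G_0\ge\frac\rho2\sum_{j=k+1}^Nq^{2j}\ge\frac\rho4\,\frac{q^{2k+2}}{1-q^2}\ge\frac{q^{2k}}8\,G_0 .
\]
Since $\log(1/q)\le(1-q)/\sqrt q=\sqrt{2/(\kappa-1)}$, the bound on $M'$ follows.
\end{proof}

For part~(ii), the difficulty is that a proximal call with an extreme parameter can in effect optimize over the multiplier, or over the primal variable. We defeat both by coupling a chain in $v$ with a variant of the nested cubes of Nemirovski and Yudin~\cite{NY}. Fix an integer $T\ge1$ and set
\[
N:=mT+1,\qquad\beta:=64^{-T},\qquad\nu:=\beta/N,\qquad\Lambda:=[-2,2]^m,\qquad\psi_0:=-1,\qquad\psi_N:=0 .
\]

\begin{lem}[Nested dual functions]\label{lem:nested}
Let points $\lambda_1,\dots,\lambda_{N-1}\in\Lambda$ be revealed one at a time. On seeing $\lambda_k$, one can choose a convex $1$-Lipschitz function $\psi_k\colon\Lambda\to[-2,4]$ so that, at the end:
\begin{enumerate}[label=\textup{(\roman*)}]
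\item $\psi_k(\lambda_k)\ge\psi_j(\lambda_k)+\nu$ whenever $1\le k<j\le N$;
\item some $\lambda^\dagger\in\Lambda$ has $\psi_k(\lambda^\dagger)\le-10\beta$ for all $0\le k<N$.
\end{enumerate}
\end{lem}
\begin{proof}
Split the indices $1,\dots,mT$ into consecutive blocks $l=0,\dots,T-1$ of size $m$. Let $d_l=4^{-l}$ and $c_0=0\in\R^m$. For $k$ in block $l$, let $i_k$ maximize $|(\lambda_k-c_l)_i|$ among the coordinates not yet used in the block. Let $\varsigma_k\in\{\pm1\}$ be the sign of this entry, with either choice if it vanishes. Define
\[
\psi_k(\lambda):=16^{-l}\Bigl(\frac{d_l}2+\max\bigl\{\varsigma_k(\lambda-c_l)_{i_k},\ \norm{\lambda-c_l}_\infty-2d_l\bigr\}\Bigr)-k\nu .
\]
After the block, set $(c_{l+1})_{i_k}:=(c_l)_{i_k}-\varsigma_kd_l$ for each of its indices $k$. Then $\norm{c_{l'}-c_l}_\infty\le\frac43d_l$ for $l'>l$. The convexity, Lipschitz constant, and range of $\psi_k$ follow directly.

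If $j>k$ is in the same block, (i) follows from the choice of $i_k$. Otherwise let $W:=\max\{0,\norm{\lambda_k-c_l}_\infty-2d_l\}$, so that $\psi_k(\lambda_k)+k\nu\ge16^{-l}(d_l/2+W)$. For $j$ in a later block,
\[
\psi_j(\lambda_k)+j\nu\le16^{-l-1}\bigl(\tfrac18d_l+W+2d_l+\tfrac43d_l\bigr)\le16^{-l}(d_l/2+W).
\]
For $j=N$, we have $\psi_k(\lambda_k)\ge32\beta-\beta\ge\nu$. This proves~(i).

For~(ii), take $\lambda^\dagger=c_T$. Both terms in the maximum are then at most $-\frac23d_l$, so $\psi_k(\lambda^\dagger)\le-64^{-l}/6\le-10\beta$. Also $\psi_0=-1\le-10\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}\textup{(ii)}]
Scaling $f$, $g$, and $\Lambda$ by a common factor, we may take $\rho=1$. Let $f=\frac12\norm x^2$, so that first-order calls reveal nothing. Put $\omega:=\nu^2$ and $\eta:=\nu^3/10$. Let $\mcT:=\{t\in\R^N\mid1\ge t_1\ge\dots\ge t_N\ge0\}$, and let $\mcT_k$ be the subset where $t_j=0$ for $j>k$. With $t_0=1$ and $t_{N+1}=0$, define
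\[
v(t):=\omega\sum_{j=1}^Nt_je_j,\qquad\Psi(t,\lambda):=\sum_{j=0}^N(t_j-t_{j+1})\psi_j(\lambda),\qquad g(s,v(t)):=\max_{\lambda\in\Lambda}\bigl\{-\lambda^\top s-\eta\Psi(t,\lambda)\bigr\}
\]
for $t\in\mcT$, and let $g=+\infty$ elsewhere.

On its domain, $g$ is a maximum of affine functions, so it is closed, convex, and proper. The relative interior of the domain meets $\{s=0\}$, and the $s$-component of every subgradient lies in $-\Lambda$. Hence~\ref{A2} holds. Moreover $P(0)=\eta$ and $d\ge-4\eta$ on $\Lambda$, so we may take $\Pl_0=-4\eta$ and $G_0=5\eta=\nu^3/2$.

\emph{The oracle.}
Minimizing over $s$ shows that $\prox{\gamma g}(s^0,v^0)=(s^0+\gamma\lambda,v(t))$, where $(t,\lambda)$ is the unique saddle point on $\mcT\times\Lambda$ of
\[
\Gamma(t,\lambda):=\frac1{2\gamma}\norm{v(t)-v^0}^2-\eta\Psi(t,\lambda)-\lambda^\top s^0-\frac\gamma2\norm\lambda^2 .
\]
Consider the $k$-th proximal call, where $k<N$ and $(e_j,\psi_j)$ are already fixed for $j<k$. Recall that $e_j\perp v^0$ will hold for all $j\ge k$. The saddle point $(t',\lambda')$ of $\Gamma$ on $\mcT_{k-1}\times\Lambda$ depends only on the fixed data. The adversary gives $\lambda_k:=\lambda'$ to Lemma~\ref{lem:nested}, obtains $\psi_k$, and fixes $e_k$. It answers according to the saddle point $(t'',\lambda'')$ on $\mcT_k\times\Lambda$. We show that this answer is correct for every continuation.

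Let $\tilde t\in\mcT_{k-1}$ be $t''$ with its $k$-th entry set to zero. Since $|\psi_k-\psi_{k-1}|\le6$,
\[
\Gamma(t'',\lambda')\ge\Gamma(\tilde t,\lambda')+\frac{\omega^2}{2\gamma}(t''_k)^2-6\eta t''_k\ge\Gamma(t',\lambda')-\frac{18\gamma\eta^2}{\omega^2}.
\]
With $\Delta:=\norm{\lambda''-\lambda'}$, the saddle point inequalities and $\gamma$-strong concavity give
\[
\Gamma(t'',\lambda')\le\Gamma(t'',\lambda'')-\tfrac\gamma2\Delta^2\le\Gamma(t',\lambda'')-\tfrac\gamma2\Delta^2\le\Gamma(t',\lambda')-\gamma\Delta^2 .
\]
Hence $\Delta\le5\eta/\omega=\nu/2$, whatever the value of $\gamma$. By Lemma~\ref{lem:nested}(i), $\psi_k(\lambda'')\ge\psi_j(\lambda'')$ for all $j>k$. So for any $t\in\mcT$, setting the entries $t_j$ with $j>k$ to zero does not increase $\Gamma(t,\lambda'')$. It follows that $(t'',\lambda'')$ is the saddle point on $\mcT\times\Lambda$. The value of $g$ at the answer also depends only on $\psi_0,\dots,\psi_k$.

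\emph{The error.}
Write $\xs=(0,v(t^\star))$. Comparing its cost with that of $t=(1,\dots,1)$ and using Lemma~\ref{lem:nested}(ii), we get
\[
10\beta\eta\,(1-t^\star_N)\le-\eta\Psi(t^\star,\lambda^\dagger)\le\Ps\le\tfrac12\omega^2N=5\beta\eta .
\]
Thus $t^\star_N\ge1/2$. Suppose that the method makes at most $mT=N-1$ proximal calls. The adversary completes the functions $\psi_k$ using arbitrary points $\lambda_k$, and chooses $e_N$ orthogonal to the output. Then
\[
\tfrac12\norm{\hat x-\xs}^2\ge\frac{\omega^2}8=\frac\nu4\,G_0\ge\frac{G_0}{4m\,128^T},
\]
where we used $N\le m2^T$. Take $T=\lfloor\log_{128}\eps^{-1/2}\rfloor+1$. Since $m\sqrt\eps\le10^{-3}$, the right side exceeds $\eps G_0$, a contradiction. So the method makes more than $mT\ge\frac m{10}\log(1/\eps)$ proximal calls.
\end{proof}

\section{Discussion and Conclusions}
The question raised in~\cite{CRBR} about alternative controllers has a positive answer. When the smooth part of the Lagrangian is strongly convex on a known convex body containing a multiplier, a discrete-time controller achieves a global exponential rate that depends only on $m$ and $\kappa$. For deterministic methods at high accuracy and in high dimension, its two oracle counts cannot be improved beyond constants. In particular, separating the time scales of the primal and dual variables is not optimal.

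Several limitations remain. The result is about information: the constants are large, and we assume exact integration and minimization of the controller's own models. A version based on sampling would need a separate error analysis. We do not know whether the additive rate can be reached without function values, or by feedback from $h(x)$ alone. The lower bounds do not cover randomized methods, and the upper bounds do not cover nonconvex Lagrangians.

\appendix
\section{Instrumental Results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:centroid}]
Let $F(s):=\mu(X\ge s)$. The concavity of $X$ and Pr\'ekopa's theorem show that $\log F$ is concave. As for any random variable, $\mu(F(X)\le y)\le y$ for $y\in[0,1]$. Hence $\E_\mu\log F(X)\ge\int_0^1\log y\,dy=-1$. Jensen's inequality gives $\log F(\E_\mu X)\ge-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slabs}]
(i) Let $\chi(s)$ be the probability that a standard normal variable lies in $[-s,s]$. We need $\chi(s)\ge s^2/(s^2+2)$. For $s\ge\sqrt2$, this follows from Chebyshev's bound $\chi(s)\ge1-s^{-2}$. For $s\le\sqrt2$, the concavity of $\chi$ and $\chi(\sqrt2)\ge1/2$ give $\chi(s)\ge s/(2\sqrt2)\ge s^2/(s^2+2)$.

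(ii) Parametrize the path by arc length as $x(s)$, $s\in[0,\mathcal L]$. For $j\in\mathbb Z$, let $s_j:=2^j\delta/(9\sigma)$. For each integer $l\ge0$ with $(l+1)s_j\le\mathcal L$, take the slab
\[
\bigl|\ip\zeta{x((l+1)s_j)-x(ls_j)}\bigr|\le2^{-|j|/3}\delta/9 .
\]
The binary expansion of $s/s_0$ writes $x(s)-x(0)$ as a sum of such increments, with at most one for each $j$. Since $\sum_j2^{-|j|/3}<9$, the required bound holds on the intersection. There are at most $\mathcal L/s_j$ slabs at scale $j$. By~(i), their total cost is at most
\[
\frac{9\sigma\mathcal L}\delta\sum_{j\in\mathbb Z}2^{-j}\log\bigl(1+2^{1+2j+2|j|/3}\bigr).
\]
The terms with $j\le0$ sum to at most $2\sum_{j\ge0}2^{-j/3}<9.8$. Those with $j\ge1$ sum to at most $\log2\,\sum_{j\ge1}2^{-j}(2+8j/3)<5.1$. The series is thus below $15$.
\end{proof}

\begin{lem}\label{lem:attain}
The potential $\Phi$ attains its minimum on $\mcM(w,y)$.
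\end{lem}
\begin{proof}
Consider the pairs $(v,a)$ of the form
\[
a=\ell_\bullet(v;y)+\tau\bigl(f_\bullet(w)-\ell_\bullet(w;y)\bigr)+\xi,\qquad\tau\in[0,1],\quad\xi\ge\tfrac12\norm{v-y-\tau(w-y)}^2 .
\]
They form a closed convex set that contains the generators of $\mcM(w,y)$, and hence $\mcM(w,y)$ itself. Jensen's inequality gives $\Phi(v,a)\ge\E_\pi u\ge\xi-C(1+\norm v)$ for a constant $C$. So $v$ and $\xi$ are bounded on sublevel sets of $\Phi$ in $\mcM(w,y)$, and these sets are compact.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AT} A.~Auslender and M.~Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.}, 16, 2006.
\bibitem{CRBR} V.~Centorrino, F.~Rossi, F.~Bullo, and G.~Russo. Proximal gradient dynamics and feedback control for equality-constrained composite optimization. arXiv:2503.15093, 2025.
\bibitem{CFPR} V.~Cerone, S.~M. Fosson, S.~Pirrera, and D.~Regruto. A new framework for constrained optimization via feedback control of Lagrange multipliers. \emph{IEEE Trans. Automat. Control}, 2025.
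\bibitem{DKJ} N.~K. Dhingra, S.~Z. Khong, and M.~R. Jovanovi\'c. The proximal augmented Lagrangian method for nonsmooth composite optimization. \emph{IEEE Trans. Automat. Control}, 64, 2019.
\bibitem{FG} I.~Fomin and A.~V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
\bibitem{Gla} E.~Gladin, A.~Sadiev, A.~Gasnikov, P.~Dvurechensky, A.~Beznosikov, and M.~Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434, 2021.
\bibitem{Gru} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.
\bibitem{Lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 149, 2015.
\bibitem{LS} J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. In \emph{Advances in Neural Information Processing Systems}, 2002.
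\bibitem{LNN} C.~Lemar\'echal, A.~Nemirovskii, and Yu.~Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69, 1995.
\bibitem{LLK} C.~Lezane, S.~Langer, and W.~M. Koolen. Acceleration for affine-coupling problems. arXiv:2609.36997, 2026.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185, 2021.
\bibitem{Pre} A.~Pr\'ekopa. Logarithmic concave measures with application to stochastic programming. \emph{Acta Sci. Math. (Szeged)}, 32, 1971.
\bibitem{QL} G.~Qu and N.~Li. On the exponential stability of primal-dual gradient dynamics. \emph{IEEE Control Syst. Lett.}, 3, 2019.
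\bibitem{SCKR} A.~Salim, L.~Condat, D.~Kovalev, and P.~Richt\'arik. An optimal algorithm for strongly convex minimization under affine constraints. In \emph{AISTATS}, 2022. arXiv:2102.11079.
\bibitem{Sid} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\bibitem{Tal} M.~Talagrand. New Gaussian estimates for enlarged balls. \emph{Geom. Funct. Anal.}, 3, 1993.
\bibitem{TQL} Y.~Tang, G.~Qu, and N.~Li. Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization. arXiv:1903.09580, 2019.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem{Xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.}, 32, 2022. arXiv:2010.02282.
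\bibitem{ZL} Z.~Zhang and G.~Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, 2022.
\end{thebibliography}
\end{document}
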